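# Classical interactive proofs for testing and learning pure quantum states

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier holds copies of an unknown pure state and talks to an untrusted prover, who may know the state exactly. How much can a short classical conversation achieve? We settle this question, up to polynomials, for all decision tasks on bipartite pure states that are invariant under local unitaries. For these tasks, classical interaction is worth the same as a quantum memory.

1. A classical-channel proof with $k$ verifier copies and $c$ prover bits can be replaced by a coherent measurement on $\mathrm{poly}(k,c)$ copies, with no prover. This holds with private coins, any number of rounds and unlimited verifier memory. We also give an $n$-qubit task that needs $kc=2^{\Omega(n)}$ over a classical channel, but only $O(1)$ copies and $O(n)$ qubits over a quantum channel.
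2. Conversely, a coherent $k$-copy test for such a task can be delegated over a classical channel by a single-copy verifier, with $O(k)$ copies and $\mathrm{poly}(k)$ prover bits.

A related protocol verifies agnostic tomography of a pure state, for any finite class $\mathcal M$ of pure states, with $O(1/\varepsilon^2)$ single copies and $\mathrm{poly}(n,\log|\mathcal M|,1/\varepsilon)$ classical bits. For stabilizer states this copy count is optimal. It improves the approximation factor of Caro et al. from 8 to 1 and removes their quantum channel. The price is that the honest provers in our protocols use exponentially many copies.

## 1 Introduction

Coherent measurements on several copies of a quantum state can be exponentially more informative than measurements on one copy at a time [CCHL21]. A laboratory without a quantum memory may therefore seek help from a better-equipped party that it does not trust.

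Caro, Eisert, Hinsche, Ioannou, Nietner and Sweke [CEH+24] found that the value of such help depends on the channel. Over a quantum channel, a single-copy verifier can delegate any coherent measurement without using more copies. Over a classical channel, it gains nothing in any many-vs-one task, such as telling the maximally mixed state from a pure state.

This leaves open what happens when the data is promised to be pure. A fixed pure state can be tested one copy at a time, by projecting onto it. A prover who may send $2^n$ amplitudes can thus describe the unknown state and have the description checked. The real question is about communication:

> *What can be verified about an unknown pure state from few copies and few classical bits?*

We answer this for bipartite entanglement properties. Classical interaction is as strong as a quantum memory, up to polynomials, and no stronger. Quantum interaction can be exponentially stronger than both.

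### 1.1 Framework

The unknown state is a unit vector $\psi\in\mathcal H=\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_q}$. Each $d_i$ is a power of two, and $\dim\mathcal H=2^n$.

**Definition 1** (Entanglement task). A *$q$-partite entanglement task* is a pair $(\mathcal X_A,\mathcal X_R)$ of disjoint sets of pure states, each invariant under all local unitaries $U_1\otimes\dots\otimes U_q$. The valid solution is "accept" on $\mathcal X_A$ and "reject" on $\mathcal X_R$. Either answer is valid elsewhere.

**Definition 2** (Classical-channel proofs). For integers $k,c\ge1$, a *$(k,c)$-verifier* receives $k$ copies of $\psi$ and exchanges classical messages with a prover, who sends at most $c$ bits in total. The verifier's messages come from arbitrary finite sets. Its private randomness, quantum memory and running time are unrestricted, as is the number of rounds. The prover may know $\psi$, and the parties share no entanglement. We write $\mathrm{Val}(\psi)$ for the largest acceptance probability that a prover can achieve.

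- The verifier gives a *one-sided proof* if $\mathrm{Val}\ge 2/3$ on $\mathcal X_A$ and $\mathrm{Val}\le1/3$ on $\mathcal X_R$.
- It gives a *two-sided proof* with error $\delta\le 1/3$, for a testing or learning task, if the following hold.
  - **Completeness:** with the honest prover, it outputs a valid solution with probability at least $1-\delta$.
  - **Soundness:** with any prover, it outputs an invalid solution with probability less than $\delta$. It may abort instead.

The two-sided notion is that of [CEH+24], and it implies the one-sided notion. Our lower bounds hold for one-sided proofs, and our protocols are two-sided. A coherent $k$-copy tester is a $(k,1)$-verifier that ignores the prover.

A *single-copy verifier* stores one copy at a time and discards it before taking the next. It may keep part of its current copy while it waits for a reply.

### 1.2 Motivating examples

In the first two examples, $q=2$ and $d_1=d_2=d=2^{n/2}$.

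**Example 1** (Product testing). Decide whether $\psi$ is a product state or at constant distance from every product state. This is purity testing of the first half by a verifier who also holds the second half. A constant number of SWAP tests suffices. Without a prover, single-copy algorithms need $\Omega(\sqrt d)$ copies [BCS+25, AB26].

**Example 2** (Schmidt rank testing). Given $s\le d/2$, decide whether $\psi$ is maximally entangled or has Schmidt rank at most $s$. For $s=d/2$, even coherent testers need $\Omega(d)$ copies [CHW07, CWZ24].

**Example 3** (Agnostic tomography of a pure state). Given a class $\mathcal M$ of pure states, output $\phi\in\mathcal M$ with
$$|\langle\phi|\psi\rangle|^2\ge\max_{\phi'\in\mathcal M}|\langle\phi'|\psi\rangle|^2-\varepsilon .$$
For stabilizer states, [CEH+24] verify a relaxation with $O(\varepsilon^{-2})$ copies over a quantum channel. Their output may have infidelity up to 8 times the optimum, plus $\varepsilon$.

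### 1.3 Overview of main results

#### 1.3.1 Limitations of classical interaction for pure states

Our main lower bound removes the prover from any classical-channel proof.

**Theorem 1** (Classical interaction is no stronger than quantum memory). *Suppose a bipartite entanglement task has a one-sided proof with a $(k,c)$-verifier. Then a coherent measurement on $O(k^{20}c^{18})$ copies solves it with probability at least $2/3$, without a prover.*

The bound does not depend on the dimension. No such statement holds for quantum channels.

**Theorem 2** (Exponential separation of the two channels). *Consider Schmidt rank testing with parameter $s$.*

1. *Every one-sided classical-channel proof has $kc=\Omega(s^{1/9})$, whichever of the two cases is to be accepted. For $s=d/2$, this is $\Omega(2^{n/18})$.*
2. *Over a quantum channel, there is a two-sided proof in which a single-copy verifier uses $O(\log\delta^{-1})$ copies and the parties exchange $O(n\log\delta^{-1})$ qubits.*

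Both lower bounds come from an invariance principle, which says that a classical-channel verifier cannot see how weight is distributed among small singular values. The same principle shows that the verifier does not notice a random projection of one subsystem to small dimension.

**Theorem 3** (Projection theorem). *There is an absolute constant $C\ge1$ with the following property. Fix a $(k,c)$-verifier for pure states on $\mathbb C^d\otimes\mathcal K$, with $\mathcal K$ finite-dimensional. Let $0<\gamma<1$ and $C(kc)^9\gamma^{-20}\le r\le d$. Let $U$ and $\Pi$ be an independent Haar-random unitary and rank-$r$ projector on $\mathbb C^d$. Then, for every $\psi$,*
$$\left|\mathbb E\,\mathrm{Val}(U\psi)-\mathbb E\,\mathrm{Val}\!\left(\frac{U\Pi\psi}{\|\Pi\psi\|}\right)\right|\le\gamma .$$

#### 1.3.2 Power of classical interaction for pure states

The projection theorem also yields a protocol. The verifier projects every subsystem, the prover describes the small state that remains, and the verifier checks the description on that same state.

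**Theorem 4** (Delegation over a classical channel, informal). *Fix $q$. Suppose a $q$-partite entanglement task has a one-sided proof with a $(k,c)$-verifier, for instance a coherent $k$-copy tester. Then it has a two-sided classical-channel proof with a single-copy verifier, $O(k)$ copies and $\mathrm{poly}(k,c)$ prover bits.*

For these tasks, this matches up to a constant the copy complexity of the generic quantum-channel protocol of [CEH+24]. We make no claim about running time here. Together, Theorems 1 and 4 give the characterization.

**Corollary 1.** *For bipartite entanglement tasks, the following quantities are polynomially related, uniformly in the task and the dimensions:*

1. *the number of copies needed by a coherent tester;*
2. *the least $k+c$ of a two-sided classical-channel proof with a single-copy verifier;*
3. *the least $k+c$ of a one-sided classical-channel proof with an arbitrary verifier.*

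Our last result concerns learning and needs no symmetry.

**Theorem 5** (Agnostic tomography, informal). *For every finite class $\mathcal M$ of pure states, agnostic tomography of a pure state has a two-sided classical-channel proof with a single-copy verifier. It uses $O(\varepsilon^{-2})$ copies and $\mathrm{poly}(n,\log|\mathcal M|,1/\varepsilon)$ bits. For stabilizer states, the verifier runs in polynomial time, and its number of copies is optimal even among quantum-channel proofs.*

Table 1 of [CEH+24] lists an $\Omega(\sqrt n)$ lower bound for agnostic stabilizer learning over a classical channel. That bound uses the maximally mixed state as an input. Theorem 5 shows that it does not extend to the pure-input problem defined there.

Their protocol keeps one important advantage. Its honest prover needs $O(n+\varepsilon^{-2})$ copies, whereas our honest provers perform full tomography.

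| Task on pure states | No prover | Classical channel | Quantum channel |
|---|---|---|---|
| Product testing | $\Omega(2^{n/4})$ single copies | $O(1)$ copies, $O(n)$ bits (Theorem 6) | $O(1)$ copies [CEH+24] |
| Schmidt rank, $s=d/2$ | $\Omega(2^{n/2})$ copies | $kc=\Omega(2^{n/18})$ (Theorem 2) | $O(1)$ copies, $O(n)$ qubits (Theorem 2) |
| Agnostic stabilizer learning | $\Omega(n)$ copies | factor 1, $\Theta(\varepsilon^{-2})$ copies (Theorem 7) | factor 8, $O(\varepsilon^{-2})$ copies [CEH+24] |

**Table 1: Results for the three examples, at constant error probability.**

### 1.4 Related work

The framework is that of [CEH+24], which builds on interactive proofs for learning [GRSY21]. Chiesa and Gur [CG18] studied the analogous model for distributions. There, classical interaction can save exponentially many samples for label-invariant properties, such as being far from uniform. Theorem 1 rules out such savings for bipartite entanglement tasks.

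The closest work on the lower-bound side is by Bouland, Huang, Natarajan, Shalit and Tal [BHN+26], who gave an oracle relative to which $\mathsf{BQP}\not\subseteq\mathsf{IP}$. We take from them the idea of replacing the game tree of an interactive proof by a smooth convex function and then interpolating between input distributions. Wood [Woo26] adapted their bound to proofs of proximity. Cakan [Cak26] separated quantum proofs from classical interaction with a quantum verifier, relative to a classical oracle.

These separations concern query access and particular problems. Our verifier measures copies of a state, so the law of its messages depends on the input, and we characterize a whole class of tasks. Our interpolation is a Lindeberg replacement argument, in the style of [Cha06], applied to blocks of singular values.

Theorem 4 resembles the canonical testers for graph properties [GT03], with random subspaces in place of random induced subgraphs. Measuring most of a state and comparing the rest with a classical prediction is used in certification [HPS24, GHO25], where the prediction comes from a fixed, trusted description. The dimension reduction in Theorem 5 is Sen's quantum Johnson–Lindenstrauss lemma [Sen18]. The quantum-channel protocol in Theorem 2 combines dense coding [BW92] with the standard state-guessing game [Wat02].

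### 1.5 Directions for future work

**Exponents.** We have not tried to optimize the polynomials. SWAP tests solve Schmidt rank testing with $O(s^2)$ copies, so its classical-channel cost $k+c$ is $s^{\Theta(1)}$. What is the exponent?

**Other tasks.** We prove Theorem 1 only for two subsystems, and Theorem 4 only for locally invariant tasks. Does Theorem 1 hold for three subsystems? Does Pauli shadow tomography of pure states have a classical-channel proof with polynomially many single copies and bits?

### 1.6 Structure of this work

Section 2 expresses the value of a protocol as a norm and collects standard facts. Section 3 proves the invariance principle and the lower bounds. Section 4 gives the protocols.

## 2 Setting and preliminaries

For a scalar random variable $X$, we write $\|X\|_{L^\nu}=(\mathbb E|X|^\nu)^{1/\nu}$. Products and powers of vectors indexed by transcripts are taken coordinatewise. Implicit constants are absolute unless stated otherwise.

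### 2.1 The value of a protocol

We may assume that the prover sends exactly $c$ bits, one at a time, each after a possibly empty message from the verifier. The transcripts then form a finite tree. Every path contains $c$ *prover nodes*, each with two children. The other internal nodes are *verifier nodes*.

For each leaf $\ell$, there is an operator $E_\ell\succeq0$ on $\mathcal H^{\otimes k}$ with the following meaning. If the verifier holds $\omega$ and is fed the prover bits of $\ell$, then $\mathrm{tr}[E_\ell\omega]$ is the probability that it sends the messages of $\ell$ and accepts. Private coins and private measurement outcomes are summed over inside $E_\ell$.

Conditioned on any classical transcript, the two parties are in a product state. Hence every prover acts as a mixture of deterministic strategies $P$. For each $P$, the sum $E_P$ of the $E_\ell$ consistent with $P$ satisfies $0\preceq E_P\preceq I$.

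For a vector $a$ indexed by leaves and $p\in[1,\infty]$, define $N_p(a)$ by evaluating the tree from the bottom up:

- a leaf $\ell$ has value $|a_\ell|$;
- a verifier node takes the sum of its children's values;
- a prover node takes the $\ell_p$ norm of its children's values.

For any $\omega\succeq0$, backward induction gives
$$\mathrm{val}(\omega):=\max_P\mathrm{tr}[E_P\omega]=N_\infty\big((\mathrm{tr}[E_\ell\omega])_\ell\big),$$
and $\mathrm{Val}(\psi)=\mathrm{val}((\psi\psi^\dagger)^{\otimes k})$. Since $0\preceq E_P\preceq I$, we have $|\mathrm{val}(\omega)-\mathrm{val}(\omega')|\le\|\omega-\omega'\|_1$. For unit vectors,
$$|\mathrm{Val}(\psi)-\mathrm{Val}(\phi)|\le\sqrt{k(1-|\langle\psi|\phi\rangle|^2)}\le\sqrt k\,\|\psi-\phi\|.\tag{1}$$

We also use the average over Haar-random local unitaries,
$$W(\psi)=\mathbb E\,\mathrm{Val}\big((U_1\otimes\dots\otimes U_q)\psi\big).$$
The function $W$ is locally invariant and satisfies (1). For a one-sided proof of an entanglement task, $W\ge2/3$ on $\mathcal X_A$ and $W\le1/3$ on $\mathcal X_R$.

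### 2.2 Standard facts

**Fact 1.** *Let $\Pi$ be a Haar-random rank-$r$ projector on $\mathbb C^d$, let $\rho$ be a density matrix, and put $Y=\frac dr\mathrm{tr}[\Pi\rho]$. Then $\mathbb EY=1$ and $\mathbb EY^j\le\prod_{i=0}^{j-1}(1+i/r)$.*

Indeed, convexity reduces the bound to pure $\rho$. In that case $\mathrm{tr}[\Pi\rho]$ has a Beta distribution, with $j$-th moment $\prod_{i<j}\frac{r+i}{d+i}$.

**Fact 2** [OW16, Corollary 1.8]. *A coherent measurement on $O(L^2/\eta^2)$ copies of a mixed state estimates its $L$ largest eigenvalues to $\ell_1$ error $\eta$, with probability at least $2/3$.*

**Fact 3** [Hay98]. *From $J$ copies of a pure state $\psi\in\mathbb C^D$, one can compute a unit vector $\psi'$ with $\mathbb E[1-|\langle\psi|\psi'\rangle|^2]\le D/J$.*

## 3 Limitations of classical interaction for pure states

We apply a random matrix $Z$ to one subsystem and change the singular values of $Z$ one small block at a time. Two blocks with the same squared norm $\theta$ have the same first three moments. If the value were smooth, exchanging them would change it by order $\theta^2$. About $1/\theta$ exchanges would then change it by order $\theta$.

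We obtain the required smoothness in two steps. First we replace the prover's maximum by an $\ell_p$ norm. Then we add a little Gaussian noise to $Z$, so that the probability of every transcript varies slowly in relative terms.

### 3.1 Smoothing the prover's choices

Fix an integer $p\ge2$ and write $N=N_p$. This is a norm, it is monotone in the absolute values of the coordinates, and
$$N_\infty\le N\le2^{c/p}N_\infty.\tag{2}$$
Everything in this subsection remains true if some leaves are deleted.

**Lemma 1** (Properties of the smoothed value).

*(a) Every random vector $X$ satisfies $\mathbb EN(X)\le N\big((\|X_\ell\|_{L^p})_\ell\big)$.*

*(b) The restriction of $N$ to positive vectors has a holomorphic extension $\widetilde N$ to vectors with all coordinates in the sector $\{w\ne0:|\arg w|<\pi/(2p)\}$. It satisfies $|\widetilde N(w)|\le N(|w|)$.*

*(c) For a positive vector $a$, write*
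$$N(a(1+x))=N(a)\big(1+D_1(x)+D_2(x)+\cdots\big)$$
*for the Taylor expansion at $x=0$, with $D_1$ linear and $D_2$ quadratic. Then $D_1(x)$ is a convex combination of the coordinates of $x$, and $0\le D_2(x)\le\frac p2D_1(x^2)$.*

**Proof.** (a) We claim that the $L^p$ norm of each node's value is at most that node's value on $(\|X_\ell\|_{L^p})_\ell$. This follows by induction. At verifier nodes use Minkowski's inequality, and at prover nodes use additivity of $p$-th moments.

(b) The sector is closed under addition. The $p$-th powers of its elements lie in the open right half-plane, which is also closed under addition. The principal $p$-th root maps this half-plane back to the sector. So the recursion defining $N$ is holomorphic at every node. The bound follows from the triangle inequality.

(c) Monotonicity and homogeneity give the claim about $D_1$, and convexity gives $D_2\ge0$. Apply (a) to $X=a(1\pm tx)$, with a single uniformly random sign. As $t\to0$, the left side is $N(a)(1+t^2D_2(x)+o(t^2))$. The right side is $N(a)(1+\frac{p-1}2t^2D_1(x^2)+o(t^2))$. ∎

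The sector in (b) does not shrink with the depth of the tree. This gives the following fourth-order estimate.

**Lemma 2** (Expansion in a random direction). *Let $0<\tau\le1/2$ satisfy $\Delta:=\tau p^2\log_2(1/\tau)\le1/300$. Let $\xi$ be a random vector with the same law as $-\xi$. For each leaf, let $x_\ell=\sum_{j\ge1}x^{(j)}_\ell$ be a real polynomial in the real coordinates of $\xi$, where $x^{(j)}_\ell$ is homogeneous of degree $j$. Assume that*
$$\|x^{(j)}_\ell\|_{L^\nu}\le(\tau\nu)^j\quad\text{for all integers }\nu,j\ge1.$$
*Then, for every positive vector $a$,*
$$\mathbb EN(a(1+x))=N(a)\big(1+\mathbb EQ(\xi)+O(\Delta^4)\big),$$
*where $Q(\xi)=D_1(x^{(2)})+D_2(x^{(1)})$ is a quadratic form in $\xi$.*

**Proof.** Put $\nu=\lceil8p\log_2(1/\tau)\rceil$ and $b=4\tau\nu$. Call a leaf *bad* for $\xi$ if $|x_\ell^{(j)}|>b^j$ for some $j$. By Markov's inequality, each leaf is bad with probability at most $\sum_j4^{-j\nu}\le\tau^{8p}$. Define $y$ and $y^{(j)}$ by setting the bad coordinates of $x$ and $x^{(j)}$ to zero.

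*Removing bad leaves.* We have $\|x_\ell\|_{L^{2p}}\le\sum_j(2p\tau)^j\le1$. Hölder's inequality gives $\|x_\ell-y_\ell\|_{L^p}\le\tau^4$. By Lemma 1(a),
$$\mathbb E\,|N(a(1+x))-N(a(1+y))|\le\mathbb EN(a(x-y))\le\tau^4N(a).$$

*Expanding.* Fix $\xi$ and let $R=1/(4pb)$, so that $R\ge1/(144\Delta)\ge2$. For complex $|\zeta|\le R$, every coordinate of $\sum_j\zeta^jy^{(j)}$ has modulus at most $1/(3p)$. By Lemma 1(b), the function
$$g(\zeta)=\widetilde N\Big(a\Big(1+\sum_j\zeta^jy^{(j)}\Big)\Big)$$
is holomorphic on this disc and bounded by $2N(a)$. Cauchy's estimates give
$$\frac{g(1)+g(-1)}2=N(a)\big(1+D_1(y^{(2)})+D_2(y^{(1)})+O(R^{-4})\big).$$
Negating $\xi$ preserves the set of bad leaves and exchanges $g(1)$ with $g(-1)$. So the left side has expectation $\mathbb EN(a(1+y))$.

*Restoring bad leaves.* Hölder's inequality gives $\|x_\ell^{(j)}-y_\ell^{(j)}\|_{L^2}\le(4\tau)^j\tau^{2p}\le\tau^4$. Thus $\mathbb E|D_1(x^{(2)}-y^{(2)})|\le\tau^4$. By Cauchy–Schwarz for the positive semidefinite form $D_2$, and by Lemma 1(c),
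$$\mathbb E|D_2(x^{(1)})-D_2(y^{(1)})|\le\sqrt{\mathbb ED_2(x^{(1)}-y^{(1)})\;\mathbb ED_2(x^{(1)}+y^{(1)})}\le\frac p2\cdot\tau^4\cdot4\tau\le\tau^4 .$$
Since $\tau\le\Delta$, the three steps prove the lemma. ∎

### 3.2 Smoothing the transcript probabilities

A *random block of size $m$ and mass $\mu$* is a matrix $\xi=UAV$. Here $U,V$ are independent Haar-random $m\times m$ unitaries, and $A$ is a fixed matrix with $\mathrm{tr}[A^\dagger A]=\mu$. We write $|\xi\rangle$ for $\xi$ viewed as a vector.

The law of $\xi$ is invariant under multiplication by phases. Moreover,
$$\mathbb E\,|\xi\rangle^{\otimes2}=0,\qquad\mathbb E\,|\xi\rangle\langle\xi|=\frac\mu{m^2}I.\tag{3}$$

**Lemma 3** (Moments of a random block). *For every $t\ge1$,*
$$\mathbb E\,|\xi\rangle\langle\xi|^{\otimes t}\preceq t!^2\,(9\mu/m^2)^t\,I .$$

**Proof.** The operator has trace $\mu^t$ and commutes with $U(m)\times U(m)$. It is supported on
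$$\mathrm{Sym}^t(\mathbb C^m\otimes\mathbb C^m)=\bigoplus_\lambda V_\lambda\otimes V_\lambda,$$
where $\lambda$ ranges over partitions of $t$ with at most $m$ rows. This decomposition is multiplicity-free. By Schur's lemma, the operator is a scalar of size at most $\mu^t/(\dim V_\lambda)^2$ on each summand.

The hook-content formula expresses $\dim V_\lambda$ as $\prod_{(i,j)\in\lambda}(m+j-i)$ divided by the product of the hook lengths. The denominator is at most $t!$. A column of height $h$ contributes at least $m(m-1)\cdots(m-h+1)\ge(m!)^{h/m}\ge(m/3)^h$ to the numerator. Hence $\dim V_\lambda\ge(m/3)^t/t!$. ∎

**Lemma 4** (Relative smoothness). *Let $F$ be a nonzero vector-valued holomorphic polynomial of degree at most $k$ on $\mathbb C^{d\times d}$. Let $G$ have independent centered circular complex Gaussian entries of variance $\sigma^2/d^2$, and put*
$$a(Z)=\mathbb E_G\|F(Z+G)\|^2>0 .$$
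*Let $\xi$ be a random block of size $m\ge\eta d$ and mass $\mu$, acting between two fixed $m$-dimensional subspaces of $\mathbb C^d$. For fixed $Z$, decompose*
$$\frac{a(Z+\xi)}{a(Z)}=1+\sum_{j\ge1}x^{(j)}$$
*into homogeneous parts. Then $\mathbb Ex^{(2)}\ge0$, and for all integers $\nu,j\ge1$,*
$$\|x^{(j)}\|_{L^\nu}\le\Big(\frac{6\nu\sqrt{k\mu}}{\sigma\eta}\Big)^j .$$

**Proof.** Give vector-valued holomorphic polynomials the Hilbert norm $\|\Psi\|^2=\mathbb E\|\Psi(G)\|^2$. Distinct monomials are orthogonal, and $\|w^{\mathbf e}\|^2=\mathbf e!\,(\sigma^2/d^2)^{|\mathbf e|}$ for each multi-index $\mathbf e$. Therefore every $\Psi$ of degree at most $k$ satisfies
$$\sum_i\|\partial_i\Psi\|^2\le\frac{kd^2}{\sigma^2}\|\Psi\|^2,\tag{4}$$
where $i$ ranges over matrix entries.

Take $\Psi(w)=F(Z+w)$, so that $\|\Psi\|^2=a(Z)$. Taylor's formula gives $\Psi(\cdot+\xi)=\sum_jB_j|\xi\rangle^{\otimes j}$, where
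$$B_j|i_1,\dots,i_j\rangle=\frac1{j!}\,\partial_{i_1}\cdots\partial_{i_j}\Psi .$$
Iterating (4) gives $\mathrm{tr}[B_j^\dagger B_j]\le a(Z)(kd^2/\sigma^2)^j/j!^2$. Using Lemma 3 and $(j\nu)!\le\nu^{j\nu}j!^\nu$, we obtain
$$\mathbb E\big\|B_j|\xi\rangle^{\otimes j}\big\|^{2\nu}=\mathrm{tr}\Big[(B_j^\dagger B_j)^{\otimes\nu}\,\mathbb E|\xi\rangle\langle\xi|^{\otimes j\nu}\Big]\le a(Z)^\nu\Big(\frac{3\nu\sqrt{k\mu}}{\sigma\eta}\Big)^{2j\nu}.$$

Since $a(Z+\xi)=\|\Psi(\cdot+\xi)\|^2$,
$$a(Z)\,x^{(j)}=\sum_{i=0}^j\big\langle B_i|\xi\rangle^{\otimes i},\,B_{j-i}|\xi\rangle^{\otimes(j-i)}\big\rangle .$$
Cauchy–Schwarz and $j+1\le2^j$ give the moment bound. For $j=2$, equation (3) shows that only the nonnegative term $i=1$ contributes to the expectation. ∎

### 3.3 An invariance principle

Fix a $(k,c)$-verifier and $0<\gamma\le1/8$. Set
$$p=\lceil c/\gamma\rceil,\qquad\sigma^2=\frac\gamma k,\qquad\eta=\frac{\gamma^2}k,\qquad\theta=\frac{\kappa\gamma^{20}}{(kc)^9},\qquad\tau=\frac{9\sqrt{k\theta}}{\sigma\eta},\tag{5}$$
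where $\kappa>0$ is a small absolute constant. With $\Delta$ as in Lemma 2,
$$\frac{\Delta^4}\theta=O\big(\theta k^8c^8\gamma^{-18}\log^4(1/\theta)\big)=O\Big(\kappa\gamma\cdot\frac{\gamma}{kc}\log^4\frac1\theta\Big).$$
We have $1/\theta\le(kc/\gamma)^{20}/\kappa$. So $\kappa$ can be fixed, independently of $k$, $c$ and $\gamma$, such that
$$\kappa\le1/4,\qquad \tau\le1/2,\qquad\Delta\le1/300,\qquad\Delta^4\le\theta\gamma,$$
and such that the error term in Lemma 2 is at most $1/2$.

For a probability vector $\alpha\in\mathbb R^d$, let
$$Z_\alpha=\sum_{i=1}^d\sqrt{\alpha_i}\,u_iv_i^\dagger,$$
where $(u_i)$ and $(v_i)$ are independent Haar-random orthonormal bases. Given a unit vector $\psi\in\mathbb C^d\otimes\mathcal K$, define
$$\Lambda(Z)=\sqrt d\,(Z\otimes I)\psi,\qquad\mathcal V_\psi(\alpha)=\mathbb E\,\mathrm{Val}\Big(\frac{\Lambda(Z_\alpha)}{\|\Lambda(Z_\alpha)\|}\Big).$$
The vector $\Lambda(Z_\alpha)$ is almost surely nonzero.

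**Proposition 1** (Small singular values are invisible). *Let $d\ge1/\theta$. Suppose that the probability vectors $\alpha$ and $\beta$ satisfy the following conditions.*

1. *Each has at least $\eta d$ zero entries.*
2. *They have the same multiset of entries exceeding $\theta$.*
3. *For $Z=Z_\alpha$ and for $Z=Z_\beta$, we have $\mathbb E\big|\|\Lambda(Z)\|^{2k}-1\big|\le\gamma$.*

*Then $|\mathcal V_\psi(\alpha)-\mathcal V_\psi(\beta)|=O(\gamma)$.*

**Proof.** Let $G$ be as in Lemma 4, and put
$$\omega_Z=\mathbb E_G\big(\Lambda(Z+G)\Lambda(Z+G)^\dagger\big)^{\otimes k},\qquad a_\ell(Z)=\mathrm{tr}[E_\ell\omega_Z],\qquad S(Z)=N(a(Z)).$$
Each $a_\ell$ has the form required by Lemma 4, with $F_\ell(Z)=E_\ell^{1/2}\Lambda(Z)^{\otimes k}$. We delete the leaves for which $F_\ell$ vanishes identically. If none remain, both values are zero.

*Step 1: $S$ approximates the value.* Fix $Z$, and write $z=\Lambda(Z)$ and $g=\Lambda(G)$. The Gaussian vector $g$ has covariance $\Gamma=\frac{\sigma^2}dI\otimes\rho_{\mathcal K}$, where $\rho_{\mathcal K}$ is the reduced state of $\psi$. Thus $\mathrm{tr}\,\Gamma=\sigma^2$ and $\|\Gamma\|\le\sigma^2/d$.

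By phase invariance, $\mathbb E(z+g)^{\otimes k}=z^{\otimes k}$. So $\omega_Z-(zz^\dagger)^{\otimes k}$ is a covariance matrix. Its trace norm therefore equals its trace, which is $\mathbb E\|z+g\|^{2k}-\|z\|^{2k}$.

Let $w=z+\sqrt t\,g$. The heat equation and $d\ge k$ give
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\|w\|^{2k}=\mathbb E\big[k\sigma^2\|w\|^{2k-2}+k(k-1)\,w^\dagger\Gamma w\,\|w\|^{2k-4}\big]\le2\gamma\big(1+\mathbb E\|w\|^{2k}\big).$$
By Grönwall's inequality, the trace norm is at most $(e^{2\gamma}-1)(1+\|z\|^{2k})$.

Normalizing $z$ changes $(zz^\dagger)^{\otimes k}$ by $|\|z\|^{2k}-1|$ in trace norm. Condition 3 and (2) now give
$$\mathbb ES(Z_\alpha)=\mathcal V_\psi(\alpha)+O(\gamma),\qquad\mathbb ES(Z_\beta)=\mathcal V_\psi(\beta)+O(\gamma).\tag{6}$$

*Step 2: one exchange.* Let $\lambda$ be any probability vector with at least $\eta d$ zeros. Choose a set $J$ of its nonzero entries, of total mass $\mu\le2\theta$. Obtain $\lambda'$ by redistributing this mass within $J$. We claim that
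$$\mathbb ES(Z_{\lambda'})=(1+O(\Delta^4))\,\mathbb ES(Z_\lambda).\tag{7}$$

Let $J'$ consist of $J$ and the zero entries of $\lambda$. Condition on $(u_i,v_i)$ for all $i\notin J'$. Then $Z_\lambda=Z+\xi$ and $Z_{\lambda'}=Z+\xi'$ for a fixed matrix $Z$. Here $\xi$ and $\xi'$ are random blocks of size $|J'|\ge\eta d$ and mass $\mu$, acting between the same two subspaces.

By Lemma 4 and the choice of $\tau$, Lemma 2 applies to both blocks, with $a=a(Z)$ and the same quadratic form $Q$. By (3), $\mathbb EQ(\xi)=\mathbb EQ(\xi')$. This common value is nonnegative by Lemma 1(c) and Lemma 4. Hence the two conditional expectations of $S$ have ratio $1+O(\Delta^4)$. Averaging over the conditioning proves (7).

*Step 3: a normal form.* Put the nonzero entries of $\alpha$ of size at most $\theta$ into a pool. While the pool has mass at least $\theta$, choose an inclusion-minimal subset $J$ of mass $\mu\ge\theta$. Then $\mu<2\theta$.

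- If $J$ has one element, that entry equals $\theta$. Remove it from the pool.
- Otherwise overwrite $J$ with $(\theta,\mu-\theta,0,\dots,0)$. Remove the entry $\theta$ and all zeros from the pool.

At the end, merge what remains of the pool into one entry.

This takes at most $1/\theta+1$ exchanges and never decreases the number of zeros. Up to order, the result depends only on the entries of $\alpha$ exceeding $\theta$. So $\beta$ has the same normal form. By (7),
$$\mathbb ES(Z_\alpha)=(1+O(\Delta^4/\theta))\,\mathbb ES(Z_\beta)=(1+O(\gamma))\,\mathbb ES(Z_\beta).$$
Together with (6), this proves the proposition. ∎

### 3.4 Implications for entanglement tasks

**Proof of Theorem 3.** Use the parameters (5) and assume $r\ge1/\theta$. We prove an error bound of $O(\gamma)$. Rescaling $\gamma$ by a constant then gives the theorem.

Let $A_t=\mathbb E\,\mathrm{Val}(U\Pi\psi/\|\Pi\psi\|)$, where $\Pi$ has rank $t$. We must compare $A_r$ with $A_d$. By (1),
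$$|A_t-A_d|\le\mathbb E\sqrt{k(1-\|\Pi\psi\|^2)}\le\sqrt{k(1-t/d)} .$$
Put $r_0=d-\lceil\eta d\rceil$. Since $d\ge1/\eta$, we have $r_0\ge(1-2\eta)d$. So $|A_t-A_d|\le2\gamma$ for all $t\ge r_0$. It remains to compare $A_r$ with $A_{r_0}$ when $r<r_0$.

Let $t\in\{r,r_0\}$, and let $\alpha$ be uniform on $t$ entries. Then $Z_\alpha$ has the law of $U\Pi/\sqrt t$, so $\mathcal V_\psi(\alpha)=A_t$. The vector $\alpha$ has at least $\eta d$ zeros and no entry exceeding $\theta$. Moreover, $Y=\|\Lambda(Z_\alpha)\|^2$ is as in Fact 1. Since $\mathbb EY^k\ge1$,
$$\mathbb E(Y^k-1)^2\le\mathbb EY^{2k}-1\le e^{2k^2/t}-1\le4k^2\theta\le\gamma^2 .$$
Proposition 1 gives $|A_r-A_{r_0}|=O(\gamma)$. ∎

**Proof of Theorem 2, part 1.** Let $\psi$ be maximally entangled, and let $\Pi$ have rank $s$. Then $U\psi$ is maximally entangled, while $U\Pi\psi$ has Schmidt rank $s$. For a one-sided proof in either direction, the two averages in Theorem 3 differ by at least $1/3$. Taking $\gamma=1/4$ forces $s<4^{20}C(kc)^9$. ∎

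**Proof of Theorem 1.** Assume $d:=d_1\le d_2$. The average $W$ depends only on the spectrum $\alpha\in\mathbb R^d$ of the first subsystem, so we write $W(\alpha)$. By (1) and $\|\sqrt\alpha-\sqrt\beta\|^2\le\|\alpha-\beta\|_1$,
$$|W(\alpha)-W(\beta)|\le\sqrt{k\|\alpha-\beta\|_1}.\tag{8}$$

If $\Phi$ is maximally entangled, then $\sqrt d(Z_\alpha\otimes I)\Phi$ is a unit vector with spectrum $\alpha$. Thus condition 3 of Proposition 1 holds for $\psi=\Phi$. Averaging $\mathcal V_{(I\otimes U_2)\Phi}(\alpha)$ over Haar-random $U_2$ gives $W(\alpha)$.

Use the parameters (5), with $\gamma$ a small constant, and put $L=\min\{d,\lceil1/\theta\rceil\}$. We claim that for decreasingly ordered $\alpha$ and $\beta$,
$$\sum_{i\le L}|\alpha_i-\beta_i|\le\eta\quad\Longrightarrow\quad|W(\alpha)-W(\beta)|=O(\gamma).\tag{9}$$
If $L=d$, this follows from (8). Otherwise $d>1/\theta$, and we modify both vectors as follows.

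1. For $i\le L$, replace both $i$-th entries by $\min\{\alpha_i,\beta_i\}$.
2. Set the last $\lceil\eta d\rceil$ entries of each vector to zero.
3. Scale down the heavier of the two tails, formed by the indices $i>L$, until the tail masses agree.
4. Add the missing mass to the first entry of each vector.

The first two operations remove at most $\eta+2\eta$ from each vector. After the third, the vectors have the same mass, which is at least $1-3\eta$. So the results $\alpha'$ and $\beta'$ are within $6\eta$ of $\alpha$ and $\beta$ in $\ell_1$ distance.

The vectors $\alpha'$ and $\beta'$ agree on the first $L$ entries. Their other entries are at most $1/L\le\theta$, and each has at least $\eta d$ zeros. Proposition 1 gives $|W(\alpha')-W(\beta')|=O(\gamma)$, and (8) then proves (9).

Fix $\gamma$ so that the bound in (9) is below $1/3$. The tester uses Fact 2 to estimate the top $L$ eigenvalues to $\ell_1$ error $\eta/2$. It accepts exactly when the estimate is within $\eta/2$ of the top $L$ eigenvalues of some state in $\mathcal X_A$.

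If the estimate is accurate, every state in $\mathcal X_A$ is accepted. By (9), no state in $\mathcal X_R$ is accepted. The number of copies is $O(L^2/\eta^2)=O(k^{20}c^{18})$. ∎

## 4 Power of interactive proofs for pure states

### 4.1 Reading out a small state with an untrusted prover

Both classical-channel protocols repeat the following round $T$ times, in sequence.

> **Algorithm 1: Readout round**
>
> **Input:** operators $A_x:\mathcal H\to\mathbb C^m$, known to both parties, with $\sum_xA_x^\dagger A_x=I$.
>
> 1. The verifier applies the measurement $\{A_x\}$ to a fresh copy and announces the outcome $x$. It keeps the state $\varphi=A_x\psi/\|A_x\psi\|$.
> 2. The prover sends a classical description of a unit vector $\chi\in\mathbb C^m$.
> 3. The verifier measures $\{\chi\chi^\dagger,I-\chi\chi^\dagger\}$. The round *passes* on the first outcome.

Let $\iota_t=1-|\langle\chi_t|\varphi_t\rangle|^2$ be the error of the description in round $t$. One round cannot certify that $\iota_t$ is small. Passing every round, however, bounds the sum of the errors.

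**Lemma 5** (Readout).

*(a) For any prover, the probability that all $T$ rounds pass and $\sum_t\iota_t>\ln(4/\delta)$ is at most $\delta/4$.*

*(b) An honest prover with $O(2^nT/\delta)$ copies passes all rounds with probability at least $1-\delta/2$. It sends $O(m\log(mT/\delta))$ bits per round.*

**Proof.** (a) Given the history and $\chi_t$, round $t$ passes with probability $1-\iota_t\le e^{-\iota_t}$. Therefore
$$\mathbf 1[\text{the first }t\text{ rounds pass}]\cdot e^{\iota_1+\dots+\iota_t}$$
is a nonnegative supermartingale that starts at 1. Apply Markov's inequality at $t=T$.

(b) By Fact 3, the prover can compute an estimate $\psi'$ with expected infidelity at most $\delta/(8T)$. It sends $\varphi'=A_x\psi'/\|A_x\psi'\|$, rounded to infidelity $\delta/(8T)$. If $A_x\psi'=0$, it takes any unit vector as $\varphi'$. For each $x$,
$$\|A_x\psi\|^2\big(1-|\langle\varphi|\varphi'\rangle|^2\big)\le\big\|A_x(\psi-\langle\psi'|\psi\rangle\psi')\big\|^2,$$
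because the left side is the squared distance from $A_x\psi$ to the line spanned by $\varphi'$.

Summing over $x$ bounds the average infidelity of $\varphi'$ by that of $\psi'$. The square root of the infidelity is a metric. So each round fails with probability at most $2\cdot\frac\delta{8T}+2\cdot\frac\delta{8T}$, and a union bound finishes the proof. ∎

### 4.2 Interactive proofs for entanglement tasks

**Theorem 6** (Formal version of Theorem 4). *Fix $q$. Suppose a $q$-partite entanglement task has a one-sided proof with a $(k,c)$-verifier. Then it has a two-sided classical-channel proof with error $\delta$ and a single-copy verifier. With constants and polynomial degrees depending only on $q$:*

- *the verifier uses $T=O(k\log\delta^{-1})$ copies and sends $O(T(n+\log k))$ bits;*
- *the prover sends $\mathrm{poly}(k,c)\log^2\delta^{-1}$ bits;*
- *the honest prover uses $O(2^nT/\delta)$ copies.*

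**Proof.** Let $W$ be the averaged value of the given verifier. The new verifier estimates $W(\psi)$ by evaluating $W$ on projected copies of $\psi$.

Put $\gamma=1/(100q)$. Let $r$ be the least power of two that is at least $C(kc)^9\gamma^{-20}$, and set $r_i=\min\{r,d_i\}$. For $\mathbf U=(U_1,\dots,U_q)$, define
$$A_{\mathbf U,x}=\bigotimes_i(\langle x_i|\otimes I_{r_i})U_i .$$
This rotates each subsystem and measures all but $\log_2r_i$ of its qubits. We evaluate $W$ on the remaining state by padding each subsystem with zeros. The expected result is
$$h(\mathbf U,\psi)=\sum_x\|A_{\mathbf U,x}\psi\|^2\;W\Big(\frac{A_{\mathbf U,x}\psi}{\|A_{\mathbf U,x}\psi\|}\Big).$$

Suppose first that $\mathbf U$ is Haar-random. Let $\Pi=\bigotimes_i\Pi_i$, with independent Haar-random projectors of ranks $r_i$. By local invariance of $W$,
$$\mathbb E\,h(\mathbf U,\psi)=\mathbb E\Big[Y\,W\Big(\frac{\Pi\psi}{\|\Pi\psi\|}\Big)\Big],\qquad Y=\|\Pi\psi\|^2\prod_i\frac{d_i}{r_i}.$$
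Applying Theorem 3 in turn to each subsystem with $d_i>r$ gives $|\mathbb EW(\Pi\psi/\|\Pi\psi\|)-W(\psi)|\le1/100$. Applying Fact 1 in the same way gives $\mathbb EY=1$ and $\mathbb EY^2\le(1+1/r)^q$, so $\mathbb E|Y-1|\le1/100$. Therefore
$$|\mathbb E\,h(\mathbf U,\psi)-W(\psi)|\le2/100 .$$

Next we shorten the description of $\mathbf U$, using Newman's sampling argument [New91]. By (1), the values of $z\mapsto\|z\|^2W(z/\|z\|)$ at $z$ and $z'$ differ by at most $(1+\sqrt k)(\|z\|+\|z'\|)\|z-z'\|$. Summing over $x$ and using Cauchy–Schwarz shows that $h(\mathbf U,\cdot)$ is $4\sqrt k$-Lipschitz.

The unit sphere has a net of mesh $1/(800\sqrt k)$ and size $\exp(O(2^n\log 2k))$. Apply Hoeffding's inequality with accuracy $1/100$, and take a union bound over this net. We obtain a list $\mathcal L$ of $O(2^n\log2k)$ tuples such that
$$\big|\mathbb E_{\mathbf U\in\mathcal L}\,h(\mathbf U,\psi)-W(\psi)\big|\le4/100\quad\text{for every }\psi.\tag{10}$$

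> **Algorithm 2: Classical-channel proof for an entanglement task**
>
> 1. Set $T=\lceil10^4k\ln(4/\delta)\rceil$.
> 2. For $t=1,\dots,T$, announce a uniformly random $\mathbf U\in\mathcal L$ and run Algorithm 1 with $\{A_{\mathbf U,x}\}$.
> 3. If any round failed, abort.
> 4. Output "accept" if $\frac1T\sum_tW(\chi_t)>1/2$, and "reject" otherwise.

**Completeness:** The states $\varphi_t$ are independent, and their law does not depend on the prover. By Hoeffding's inequality and (10), the mean of the $W(\varphi_t)$ is within $5/100$ of $W(\psi)$, except with probability $\delta/4$. If also $\sum_t\iota_t\le\ln(4/\delta)$, then (1) gives
$$\frac1T\sum_t|W(\chi_t)-W(\varphi_t)|\le\sqrt{\frac kT\sum_t\iota_t}\le\frac1{100}.$$
Since $6/100<1/6$, Step 4 then gives a valid answer. By both parts of Lemma 5, the honest prover leads to a valid answer with probability at least $1-\delta$.

**Soundness:** An invalid answer requires that the Hoeffding estimate fails or that the event of Lemma 5(a) occurs. For any prover, this has probability at most $\delta/2$.

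**Complexity analysis:** In each round, the verifier uses one copy and sends an index into $\mathcal L$ and an outcome $x$. These take $O(n+\log k)$ bits. The prover's costs follow from Lemma 5(b) with $m\le r^q$. ∎

### 4.3 Interactive proofs for agnostic tomography

**Theorem 7** (Formal version of Theorem 5). *Let $\mathcal M$ be a finite class of pure $n$-qubit states, and let $0<\varepsilon<1$. Agnostic tomography of a pure state for $\mathcal M$ has a two-sided classical-channel proof with error $\delta$ and a single-copy verifier, such that:*

- *the verifier uses $T=O(\varepsilon^{-2}\log\delta^{-1})$ copies;*
- *the total communication is $\mathrm{poly}(n,\log|\mathcal M|,1/\varepsilon,\log\delta^{-1})$ bits;*
- *the honest prover uses $O(2^nT/\delta)$ copies.*

*Suppose the states of $\mathcal M$ are indexed by $\mathrm{poly}(n)$-bit strings from which preparation circuits can be computed in polynomial time. Then the verifier can be made to run in time $\mathrm{poly}(n,1/\varepsilon,\log\delta^{-1})$. For stabilizer states and sufficiently small $\varepsilon$, every two-sided proof needs $\Omega(\varepsilon^{-2})$ verifier copies, even over a quantum channel.*

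**Proof.** We need one random measurement that preserves the overlap of $\psi$ with every member of $\mathcal M$. We follow the argument of [Sen18].

Put $\varepsilon'=\varepsilon/100$ and $\nu=\lceil\log_2(24\cdot2^n|\mathcal M|/\delta)\rceil$. Let $r$ be the least power of two above $C'\nu/\varepsilon^2$, for a large constant $C'$. If $r\ge2^n$, take $r=2^n$ and $U=I$ instead, and (11) below is trivial. Define
$$A_x=(\langle x|\otimes I_r)U,\qquad\widetilde A_x=\sqrt{2^n/r}\,A_x .$$

Fix $x$ and a unit vector $v$, and let $Y=\|\widetilde A_xv\|^2$. For Haar-random $U$, we have $\Pr[|Y-1|>y]\le2e^{-\Omega(r\min\{y,y^2\})}$ [DG03]. Hence $\|Y-1\|_{L^{2\nu}}=O(\sqrt{\nu/r})$.

Now draw $U$ from an approximate $2\nu$-design with diamond-norm error $2^{-2\nu(n+1)}r^{-\nu}$. This changes $\mathbb E(Y-1)^{2\nu}$ by at most $r^{-\nu}$. Random circuits of size $\mathrm{poly}(n,\nu)$ form such designs [BHH16]. For large $C'$, Markov's inequality gives $\Pr[|Y-1|>\varepsilon']\le2^{-\nu}$.

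Take a union bound over all $x$ and over the vectors $\psi$, $\phi$ and $\phi+\mathrm i^j\psi$, for $\phi\in\mathcal M$ and $0\le j\le3$. Except with probability $\delta/4$, every $\widetilde A_x$ preserves all their squared norms to within a factor $1\pm\varepsilon'$.

By polarization, $\widetilde A_x$ then preserves $\langle\phi|\psi\rangle$ to within $2\varepsilon'$. Normalizing both images changes this inner product by at most $\varepsilon'$. With $\psi_x=A_x\psi/\|A_x\psi\|$, it follows that
$$\Big||\langle\psi_x|\widetilde A_x\phi\rangle|^2-|\langle\psi|\phi\rangle|^2\Big|\le7\varepsilon'\quad\text{for all }x\text{ and all }\phi\in\mathcal M.\tag{11}$$

> **Algorithm 3: Classical-channel proof for agnostic tomography**
>
> 1. Draw $U$ from the design and send its circuit to the prover.
> 2. Run $T=\lceil\varepsilon'^{-2}\ln(4/\delta)\rceil$ rounds of Algorithm 1 with $\{A_x\}$. If any round failed, abort.
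> 3. Define $\widehat F(\phi)=\frac1T\sum_t|\langle\chi_t|\widetilde A_{x_t}\phi\rangle|^2$.
> 4. Output a state $\phi\in\mathcal M$ that maximizes $\widehat F$ to within $\varepsilon/2$.

**Completeness:** Suppose that $U$ preserves the norms above and that $\sum_t\iota_t\le\ln(4/\delta)$. Replacing each $\chi_t$ by $\psi_{x_t}$ changes $\widehat F(\phi)$ by at most
$$(1+\varepsilon')\frac1T\sum_t\sqrt{\iota_t}\le2\varepsilon' .$$
By (11), $\widehat F$ estimates all the fidelities simultaneously to within $\varepsilon/10$. So Step 4 gives a valid solution. By Lemma 5, this happens with probability at least $1-\delta$ when the prover is honest.

**Soundness:** An invalid output requires a bad choice of $U$ or the event of Lemma 5(a). This has probability at most $\delta/2$. The prover's replies need not be consistent with any single state for this argument to apply.

**Complexity analysis:** The copy and communication bounds follow from Lemma 5(b) with $m=r$. Each round takes $\mathrm{poly}(n,r)$ gates.

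Under the assumption on $\mathcal M$, Step 4 is a polynomial-space computation on the transcript. The verifier delegates it using $\mathsf{IP}=\mathsf{PSPACE}$ [Sha92], with perfect completeness and soundness error $\delta/4$. This uses no further copies.

**Optimality:** Consider the states
$$\psi_\pm=\big(\cos(\tfrac\pi8\pm2\varepsilon)|0\rangle+\sin(\tfrac\pi8\pm2\varepsilon)|1\rangle\big)|0^{n-1}\rangle .$$
For small $\varepsilon$, their fidelities with $|0^n\rangle$ and $|+\rangle|0^{n-1}\rangle$ are close to $\cos^2(\pi/8)$. For each sign, these two fidelities differ by $\sin(4\varepsilon)/\sqrt2>\varepsilon$.

Every other stabilizer state has fidelity at most $1/2$ with $\psi_\pm$. Indeed, either it has weight at most $1/2$ on $|0^{n-1}\rangle$, or it is one of the other four single-qubit stabilizer states tensored with $|0^{n-1}\rangle$. So $\psi_+$ and $\psi_-$ have different unique valid solutions.

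Let the prover act as the honest prover for $\psi_+$ on both inputs. By completeness and soundness, the verifier distinguishes $\psi_+^{\otimes k}$ from $\psi_-^{\otimes k}$ with advantage $1/3$. Since $1-|\langle\psi_+|\psi_-\rangle|^2\le16\varepsilon^2$, this requires $k\ge1/(144\varepsilon^2)$. ∎

### 4.4 Schmidt rank testing over a quantum channel

**Proof of Theorem 2, part 2.** The prover first announces which case holds. The verifier then plays the corresponding game $O(\log\delta^{-1})$ times, with a fresh copy each time.

- *Claim "maximally entangled".* The verifier applies a secret, uniformly random Pauli operator to the first half and sends the whole copy. The prover wins by naming the operator.
- *Claim "low rank".* According to a secret fair coin, the verifier sends either the first half of its copy or the state $I/d$. The prover wins by naming the coin.

The verifier outputs the claim if the prover wins at least $5/8$ of the games. Otherwise it aborts.

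**Completeness:** If $\psi$ is maximally entangled, the $d^2$ possible messages of the first game are orthonormal, so the prover always wins. If $\psi$ has Schmidt rank at most $d/2$, the prover measures the projector onto the support of the reduced state. It wins the second game with probability at least $3/4$.

**Soundness:** If $\psi$ has Schmidt rank at most $d/2$, the $d^2$ messages of the first game span at most $d^2/2$ dimensions. If $\psi$ is maximally entangled, the two messages of the second game are identical. So a prover with a false claim wins each game with probability at most $1/2$, given any history. The Azuma–Hoeffding inequality bounds the completeness and soundness errors.

**Complexity analysis:** Each game uses at most one copy and $O(n)$ qubits of communication. ∎
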